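\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tp}{\widetilde{\pi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Convergence of mixed skew Metropolis--Hastings chains]{Ergodicity and optimal convergence rates for mixed skew Metropolis--Hastings chains without refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

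\begin{document}

\begin{abstract}
The Mixed Skew Metropolis--Hastings algorithm of Herschlag, Mattingly, Sachs and Wyse makes a Metropolis--Hastings chain non-reversible by attaching momenta to flows on its state graph. Its authors proved ergodicity, without a rate, under a condition on the flows. In this article we replace that condition by a necessary and sufficient one, and we show that the position needs no condition on the flows at all. If the reversible chain has spectral gap $\gamma$, the maximal correlation between the positions of the lazy non-reversible chain at times $0$ and $t$ is $O(\gamma^{-3/2}t^{-1})$, uniformly in the flows and in the number of momenta, and without refreshing the momenta. For boundedly many momenta it is $O(\gamma^{-1}t^{-1})$. We construct chains which attain both orders for all large $t$. We also obtain a total variation bound from every initial state and apply it to the sampling of districting maps.
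\end{abstract}

\maketitle

\section{Introduction}

A lifted sampler augments the state of a reversible Markov chain by a momentum, moves in the direction which the momentum indicates, and turns around upon rejection \cite{DHN,CLP,TCV}. On a large combinatorial space one rarely has a single natural direction. Motivated by redistricting, Herschlag, Mattingly, Sachs and Wyse \cite{HMSW} therefore split the state graph into $n$ oriented \emph{flows}, each with its own momentum. The result is their Mixed Skew Metropolis--Hastings (MSMH) algorithm.

The convergence theorem for this algorithm, \cite[Theorem 4.5]{HMSW}, is a law of large numbers. It assumes that from every state, every active momentum can be reversed by following its own flow. This can be hard to verify, and the alternative offered in \cite{HMSW} is to add random momentum flips. No rate is given. For related irreducibility questions without refreshment see \cite{BRZ,Mon}.

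The strongest general guarantees obtained since then concern asymptotic variances. Andrieu and Livingstone \cite{AL} compare a lifted chain with the chain that resamples its momentum in every step. Gagnon and Maire \cite{GM} deduce that lifting with one momentum at most doubles, up to an additive term, the asymptotic variance of the Metropolis--Hastings chain. Ascolani, Manildo and Zanella \cite{AMZ} extend the comparison to state dependent mixtures with several momenta. These results are the closest to ours. They concern time averages, and do not say how close the law of the chain is to the target at a given time.

That question has been studied through the relaxation time of the whole extended chain. The classical Poincar\'e inequality applies to it \cite{Fill}. Eberle and L\"orler \cite{EL}, building on \cite{Cha}, characterize it by a singular value gap, and Dubail \cite{Dub} bounds it by flow Poincar\'e inequalities for chains with partial refreshment. Without refreshment, however, a momentum may flip arbitrarily rarely, or never. The relaxation time of the extended chain is then arbitrarily large, however fast the reversible chain is. We are not aware of an earlier convergence rate for the position which is valid for all flows.

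In this article we prove such a rate and show that it is optimal. Let $\gamma$ be the spectral gap of the Metropolis--Hastings chain with the same proposal and target. We first determine all ergodic classes of the MSMH chain (Theorem~\ref{thm:erg}). We then show that correlations of the position under the lazy chain are at most
\[
\frac{C}{\gamma t}\,\min\{2^n,\gamma^{-1/2}\},
\]
and we give a total variation bound from an arbitrary start (Theorem~\ref{thm:rate}). Finally we show that the decay $1/t$ and both powers of $\gamma$ are attained (Theorem~\ref{thm:sharp}). In particular, no bound $C/(\gamma t)$ holds uniformly in the number of momenta, although $1/\gamma$ is the time scale that the variance comparisons suggest.

Section~\ref{sec:expo} explains the ideas informally. Section~\ref{sec:chain} defines the chain, Section~\ref{sec:erg} states the theorems, and Section~\ref{sec:app} applies them to districting maps. The proofs of the theorems are in Appendix~\ref{sec:proofs}.

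\section{Exposition of the main ideas}\label{sec:expo}

Whatever the momenta are, each edge of the state graph can be crossed in exactly one direction, and the Dirichlet form of the chain does not depend on which. It therefore controls the variation of a function in the position, for each value of the momenta. This gives ergodicity of the position and convergence in a time averaged sense.

To pass to a fixed time we must limit how coherently the chain can oscillate. Here we use that each momentum takes only two values. The average of a complex function over the position then takes two values as one momentum varies. Two points lie on a line and enclose no area, and this observation yields a sector condition with constant $4\gamma^{-1/2}$, for any number of momenta.

The factor $\gamma^{-1/2}$ is real, because many momenta together can store information about the position. We build corridors which the chain passes only by flipping a momentum in a prescribed direction. Four corridors in a loop make two sums of momenta rotate like the coordinates of an oscillator, with little damping. We couple about $\gamma^{-1/2}$ oscillators, with frequencies in arithmetic progression, to one observable. They fall out of phase, and after one period they realign and return an echo of the initial position. The rotation is reminiscent of the geometric magnetism of Berry and Robbins \cite{BR}.

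\section{The mixed skew Metropolis--Hastings chain}\label{sec:chain}

\subsection{Construction on the state graph}
Let $\Xi$ be a countable set of \emph{positions}, $\tp$ a probability measure and $Q$ a proposal kernel on $\Xi$. The following is \cite[Assumption 1]{HMSW}, and it is in force throughout.

\begin{assumption}\label{as:1}
We have $\tp>0$ everywhere, $Q(\xi,\xi')>0$ if and only if $Q(\xi',\xi)>0$, and $Q$ is irreducible.
\end{assumption}

The \emph{flows} are non-empty sets $E_1^+,\dots,E_n^+$ of ordered pairs which, together with their reversals $E_1^-,\dots,E_n^-$, partition $\{(\xi,\xi'):Q(\xi,\xi')>0\}$. Put $\cN_i^\pm(\xi)=\{\xi':(\xi,\xi')\in E_i^\pm\}$. As in \cite[Theorem 4.5]{HMSW} we use the weights
\[
\omega_i(\xi)=Q(\xi,\cN_i^+(\xi))+Q(\xi,\cN_i^-(\xi)),
\]
which sum to one. The extended space is $\cX=\Xi\times\{-1,1\}^n$, and $\pi$ is the product of $\tp$ and the uniform measure. The map $R_i$ reverses the $i$th momentum and $R=R_1\cdots R_n$.

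In the state $(\xi,\theta)$, the MSMH chain \cite[Algorithm 2]{HMSW} draws $i$ with probability $\omega_i(\xi)$ and proposes a position from $Q(\xi,\cdot)$ conditioned on $\cN_i^{\theta_i}(\xi)$. It flips $\theta_i$ if this set is empty or the proposal is rejected. To write down its kernel $P$, set
\begin{equation}\label{eq:c}
c_i(\xi,\xi')=\min\Big\{\frac{\tp(\xi)\omega_i(\xi)Q(\xi,\xi')}{Q(\xi,\cN_i^+(\xi))},\ \frac{\tp(\xi')\omega_i(\xi')Q(\xi',\xi)}{Q(\xi',\cN_i^-(\xi'))}\Big\}
\end{equation}
on $E_i^+$, and $c_i=0$ elsewhere. Let
\begin{equation}\label{eq:T}
T_i^+(\xi,\xi')=\frac{c_i(\xi,\xi')}{\tp(\xi)},\qquad T_i^-(\xi,\xi')=\frac{c_i(\xi',\xi)}{\tp(\xi)},\qquad \rho_i^\pm(\xi)=\omega_i(\xi)-T_i^\pm(\xi,\Xi).
\end{equation}
Then
\begin{equation}\label{eq:P}
Pu(\xi,\theta)=\sum_{i=1}^n\Big[\sum_{\xi'}T_i^{\theta_i}(\xi,\xi')\,u(\xi',\theta)+\rho_i^{\theta_i}(\xi)\,u(\xi,R_i\theta)\Big].
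\end{equation}
We call a choice of $\Xi$, $\tp$, $Q$ and flows an \emph{instance}.

Let $\nu_i(x,y)$ be the stationary probability of being at $x$, selecting $i$ and going to $y$. It is immediate from \eqref{eq:T} that both marginals of $\nu_i$ equal $\pi\omega_i$, and that $\pi(x)P(x,y)=\pi(y)P(Ry,Rx)$. Thus $\pi$ is invariant and $P^*=RPR$ in $L^2(\pi)$. The stationary probability that a given step flips $\theta_i$ is
\[
r_i=\tp(\rho_i^+)=\tp(\rho_i^-).
\]
We call the $i$th momentum \emph{frozen} if $r_i=0$.

\subsection{Comparison with the reversible chain}
The Metropolis--Hastings chain with proposal $Q$ and target $\tp$ has Dirichlet form and spectral gap
\[
\widetilde\cE(h)=\frac12\sum_{\xi,\xi'}\min\{\tp(\xi)Q(\xi,\xi'),\tp(\xi')Q(\xi',\xi)\}\,|h(\xi')-h(\xi)|^2,\qquad \gamma=\inf_h\frac{\widetilde\cE(h)}{\Var_{\tp}h}\le2 .
\]
We write $\ip uv=\pi(\bar uv)$, $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|=\|\cdot\|_2$. Functions of the position are regarded as functions on $\cX$. Let
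\[
\Pi u(\theta)=\sum_\xi\tp(\xi)u(\xi,\theta),\qquad \Pi^\perp=I-\Pi .
\]
Note that $\Pi$ averages over the position, not over the momenta. The Dirichlet form of $P$ is
\[
\cE(u)=\re\ip u{(I-P)u}=\frac12\sum_i\sum_{x,y}\nu_i(x,y)|u(y)-u(x)|^2 .
\]
Let $\cE_0(h)=\frac12\sum_i\sum_{\xi,\xi'}c_i(\xi,\xi')|h(\xi')-h(\xi)|^2$, and let $\EE_\theta$ denote the uniform average over $\theta$. Separating moves from flips gives
\begin{equation}\label{eq:split}
\cE(u)=\EE_\theta\Big[\cE_0(u(\cdot,\theta))+\frac12\sum_i\sum_\xi\tp(\xi)\rho_i^{\theta_i}(\xi)\,|u(\xi,R_i\theta)-u(\xi,\theta)|^2\Big].
\end{equation}
Since $\omega_i(\xi)\ge Q(\xi,\cN_i^\pm(\xi))$, formula \eqref{eq:c} shows that $\cE_0\ge\frac12\widetilde\cE$. This is the Peskun-type inequality of \cite{GM} in the present setting. Hence
\begin{equation}\label{eq:poinc}
\cE(u)\ge\frac\gamma2\|\Pi^\perp u\|^2 .
\end{equation}

The law of the position under $P$ need not converge: on an oriented cycle with uniform target and symmetric proposal the chain rotates deterministically. For convergence in law we therefore use the lazy kernel
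\[
M=\tfrac12(I+P).
\]
Running $M$ for $t$ steps means running the unmodified algorithm for a $\mathrm{Binomial}(t,\frac12)$ number of steps. No momentum is ever refreshed.

\section{Ergodic properties}\label{sec:erg}

\subsection{A necessary and sufficient condition}
The first theorem describes the long time behavior of every instance.

\begin{theorem}\label{thm:erg}
Let $F$ be the set of frozen momenta, and let $(\xi_k)$ be the positions of the chain with kernel $P$.
\begin{enumerate}[(i)]
\item The communicating classes are the $2^{|F|}$ sets obtained from $\cX$ by fixing $(\theta_i)_{i\in F}$. They are closed and positive recurrent. In particular, the chain is uniquely ergodic if and only if $F=\emptyset$.
\item Whatever $F$ is, $\frac1t\sum_{k<t}f(\xi_k)\to\tp(f)$ almost surely, for every $f\in L^1(\tp)$ and every initial state.
\item With $r=\min_ir_i$, we have $\|M^tu-\pi(u)\|^2\le(1-\gamma r/12)^t\,\|u-\pi(u)\|^2$ for all $u\in L^2(\pi)$.
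\end{enumerate}
\end{theorem}

\begin{remark}
The condition $F=\emptyset$ is strictly weaker than \cite[Assumption 2]{HMSW}. Take $\Xi=\{1,\dots,5\}$ and $\tp\propto(1,1,2,2,1)$. Let the first flow consist of $1\to2\to3\to1$ and $4\to5$, and the second of $3\to4$. Let $Q(3,1)=Q(3,2)=\frac14$ and $Q(5,4)=1$, and let $Q=\frac12$ on all other edges. No proposal on the triangle is rejected, so $\theta_1$ cannot be flipped from there by following the first flow. Nevertheless $r_1,r_2>0$.
\end{remark}

\subsection{Rates which do not depend on the flows}
The rate in Theorem~\ref{thm:erg}(iii) degenerates as $r\to0$. Our main theorem is free of $r$. Define the maximal correlation
\[
\varrho(t)=\sup\big\{|\ip g{M^tf}|:\ f,g:\Xi\to\mathbb R,\ \tp(f)=\tp(g)=0,\ \|f\|=\|g\|=1\big\}.
\]
By duality, if the initial momenta are uniform and independent of the initial position, then $t$ steps of $M$ multiply the $\chi^2$-divergence of the position from $\tp$ by at most $\varrho(t)^2$.

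\begin{theorem}\label{thm:rate}
Consider any instance with $\gamma>0$, and let $t\ge1$.
\begin{enumerate}[(i)]
\item For $2\le p<\infty$ and every real $f\in L^p(\pi)$ with $\Pi f=0$, in particular for every centered function of the position,
\[
\|M^tf\|_p\le 13\,p\,\gamma^{-3/4}\,t^{-1/2}\,\|f\|_p .
\]
\item If the initial law is at most $W\pi$, then the position $\xi_t$ of the lazy chain satisfies
\[
\sup_{B\subset\Xi}|\mathbb P(\xi_t\in B)-\tp(B)|\le36\,(2+\log W)\,\gamma^{-3/4}\,t^{-1/2}.
\]
\item We have $\varrho(t)\le\min\{1280\,\gamma^{-3/2},\,2^{n+3}\gamma^{-1}\}\,t^{-1}$.
\end{enumerate}
\end{theorem}

For a start at $\xi$ one can take $W=1/\tp(\xi)$ if the momenta are drawn uniformly, and $W=2^n/\tp(\xi)$ if they are prescribed.

\subsection{Optimality}
Let $\Phi(\gamma,t)$ be the supremum of $\varrho(t)$ over all finite instances whose Metropolis--Hastings chain has gap at least $\gamma$. Let $\Phi_n(\gamma,t)$ be the same supremum over instances with at most $n$ momenta.

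\begin{theorem}\label{thm:sharp}
There are absolute constants $c,\gamma_0>0$ such that for $0<\gamma\le\gamma_0$,
\begin{enumerate}[(i)]
\item $\displaystyle c\,\gamma^{-3/2}\le\liminf_{t\to\infty}t\,\Phi(\gamma,t)\le\sup_{t\ge1}t\,\Phi(\gamma,t)\le1280\,\gamma^{-3/2}$;
\item $\displaystyle c\,\gamma^{-1}\le\liminf_{t\to\infty}t\,\Phi_n(\gamma,t)\le\sup_{t\ge1}t\,\Phi_n(\gamma,t)\le2^{n+3}\gamma^{-1}$ for every $n\ge3$.
\end{enumerate}
\end{theorem}

The extremal instance depends on $t$, as it must by Theorem~\ref{thm:erg}(iii) and the next remark. Since the first bound in Theorem~\ref{thm:rate}(iii) is derived from the case $p=2$ of Theorem~\ref{thm:rate}(i), the exponents in that estimate are optimal as well.

\begin{remark}
Imposing \cite[Assumption 2]{HMSW} does not improve these rates. On a finite space, $\gamma$ and $\varrho(t)$ are continuous in $\tp$, so we may perturb $\tp$ until the two terms in \eqref{eq:c} differ on every edge. Suppose that from a state with $\omega_i>0$ and, say, $\theta_i=1$, the $i$th flow reaches a set $B$ of positions on which $\rho_i^+=0$. On every edge issuing from $B$ the first term in \eqref{eq:c} is then the smaller one. Summing over these edges, which all end in $B$, gives $\sum_B\tp\omega_i<\sum_B\tp\omega_i$, which is absurd. So the perturbed instance satisfies that assumption.
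\end{remark}

\section{Application to redistricting}\label{sec:app}

Let $\Xi$ be a set of plans which divide $k$ precincts into $d$ districts. Let $\tp\propto e^{-J}$, put $\Delta=\max_\Xi J-\min_\Xi J$, and let $Q$ be the tempered single node flip proposal of \cite{HMSW}, assumed irreducible. Two choices of flows are proposed there. The center-of-mass flow has $n=1$, and the district-to-district flow has $n\le d(d-1)/2$. We use them in the kernel \eqref{eq:P}.

\begin{corollary}
For either choice and any initial plan and momenta, the law of the plan under the lazy chain is within $\varepsilon$ of $\tp$ in total variation as soon as
\[
t\ge1296\,(2+n\log2+k\log d+\Delta)^2\,\gamma^{-3/2}\varepsilon^{-2}.
\]
For the center-of-mass flow, $\varrho(t)\le16/(\gamma t)$ for every vector field.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $W=2^nd^ke^{\Delta}$.
\end{proof}

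Thus, whenever the reversible sampler has an inverse polynomial gap and $\Delta$ is polynomial, no choice of these flows can destroy polynomial mixing of the plan.

\section*{Discussion}

The position of an MSMH chain is ergodic for every choice of flows, and the gap of the reversible chain alone bounds the speed at which its lazy version converges. For a sufficiently small accuracy $\varepsilon$, depending on $\gamma$, the worst case time after which correlations stay below $\varepsilon$ has order $\gamma^{-3/2}/\varepsilon$. For a fixed number $n\ge3$ of momenta it has order $\gamma^{-1}/\varepsilon$.

Some questions remain. Our lower bound is for large $t$ at fixed $\gamma$, and it does not decide whether correlations of constant size can persist until time $\gamma^{-3/2}$. We do not claim that the dependence on $p$, on $W$ or on $n$ in Theorem~\ref{thm:rate} is optimal. Finally, these are worst case results. They do not establish the acceleration that is observed in \cite{HMSW} for well chosen flows.

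\begin{thebibliography}{99}

\bibitem{AL} C.~Andrieu and S.~Livingstone. Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. \emph{Ann. Statist.}, 49:1958--1981, 2021.

\bibitem{AMZ} F.~Ascolani, P.~Manildo, and G.~Zanella. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226, version of October 2026.

\bibitem{BR} M.~V. Berry and J.~M. Robbins. Chaotic classical and half-classical adiabatic reactions: geometric magnetism and deterministic friction. \emph{Proc. R. Soc. Lond. A}, 442:659--672, 1993.

\bibitem{BRZ} J.~Bierkens, G.~O. Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.}, 29:2266--2301, 2019.

\bibitem{Blu} S.~Blunck. Analyticity and discrete maximal regularity on $L_p$-spaces. \emph{J. Funct. Anal.}, 183:211--230, 2001.

\bibitem{Cha} S.~Chatterjee. Spectral gap of nonreversible Markov chains. \emph{Ann. Appl. Probab.}, 35, 2025.

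\bibitem{CLP} F.~Chen, L.~Lov\'asz, and I.~Pak. Lifting Markov chains to speed up mixing. In \emph{Proc. 31st ACM Symposium on Theory of Computing}, 275--281, 1999.

\bibitem{DHN} P.~Diaconis, S.~Holmes, and R.~M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.}, 10:726--752, 2000.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{Dub} B.~Dubail. Flow Poincar\'e inequalities for non-reversible Markov chains and application to persistent Metropolis chains. arXiv:2612.14512, 2026.

\bibitem{EL} A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

\bibitem{Fill} J.~A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. \emph{Ann. Appl. Probab.}, 1:62--87, 1991.

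\bibitem{GM} P.~Gagnon and F.~Maire. Theoretical guarantees for lifted samplers. arXiv:2405.15952, version of May 2026.

\bibitem{HMSW} G.~Herschlag, J.~C. Mattingly, M.~Sachs, and E.~Wyse. Non-reversible Markov chain Monte Carlo for sampling of districting maps. arXiv:2008.07843, 2020.

\bibitem{KLO} T.~Komorowski, C.~Landim, and S.~Olla. \emph{Fluctuations in Markov Processes}. Springer, 2012.

\bibitem{Mon} P.~Monmarch\'e. Kinetic walks for sampling. arXiv:1903.00550, 2019.

\bibitem{Stein} E.~M. Stein. Interpolation of linear operators. \emph{Trans. Amer. Math. Soc.}, 83:482--492, 1956.

\bibitem{TCV} K.~S. Turitsyn, M.~Chertkov, and M.~Vucelja. Irreversible Monte Carlo algorithms for efficient sampling. \emph{Physica D}, 240:410--414, 2011.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We use repeatedly the standard consequence of laziness
\begin{equation}\label{eq:lazy}
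\|Mu\|^2\le\|u\|^2-\tfrac12\cE(u),\qquad\text{and hence}\qquad\sum_{s\ge0}\cE(M^su)\le2\|u\|^2 .
\end{equation}
It follows by expanding $\|u+Pu\|^2$ and using $\|Pu\|\le\|u\|$. It also holds for $M^*$, which has the same Dirichlet form.

\subsection{Proof of Theorem~\ref{thm:erg}}
Since $\pi$ is an invariant probability measure with full support, every state is positive recurrent. So all classes are closed, and two states joined by a transition in either direction lie in the same class.

Let $(\xi,\xi')\in E_i^+$ and fix $\theta$. If $\theta_i=1$, the chain can go from $(\xi,\theta)$ to $(\xi',\theta)$, and otherwise it can go from $(\xi',\theta)$ to $(\xi,\theta)$. The state graph is connected, so $\Xi\times\{\theta\}$ lies in one class. If $r_i>0$, then $\rho_i^{\theta_i}(\xi)>0$ for some $\xi$, so $\Xi\times\{R_i\theta\}$ lies in the same class. If $r_i=0$, then $\theta_i$ never changes. This proves (i). The conditional law of $\pi$ on each class has position marginal $\tp$, so (ii) is the ergodic theorem for irreducible positive recurrent chains.

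For (iii) we may assume $\gamma r>0$ and $\pi(u)=0$. Write $u=\sum_Su_S(\xi)\prod_{i\in S}\theta_i$, where $S$ runs over the subsets of $\{1,\dots,n\}$, and put $\bar\rho_i=(\rho_i^++\rho_i^-)/2$. By \eqref{eq:split},
\[
\cE(u)=\sum_S\Big[\cE_0(u_S)+2\sum_{i\in S}\tp(\bar\rho_i|u_S|^2)\Big].
\]
The term $S=\emptyset$ is at least $\frac\gamma2\|u_\emptyset\|^2$. If $i\in S$ and $h=u_S$, then $r_i|\tp(h)|^2\le2\tp(\bar\rho_i|h|^2)+2\Var h$, because $\bar\rho_i\le1$. Therefore
\[
\|h\|^2\le\frac3r\Var h+\frac2r\,\tp(\bar\rho_i|h|^2)\le\frac6{\gamma r}\big[\cE_0(h)+2\tp(\bar\rho_i|h|^2)\big].
\]
Thus $\cE(u)\ge\gamma r\|u\|^2/6$, and \eqref{eq:lazy} gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
The proof rests on three lemmas, which we state first and prove afterwards. The first is a sector condition in the sense of \cite{KLO}. It is the step which uses the structure of the momenta.

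\begin{lemma}\label{lem:sector}
For every complex $u\in L^2(\pi)$,
\[
|\im\ip u{Pu}|\le2\sqrt2\,\|\Pi^\perp u\|\,\cE(u)^{1/2}\le4\gamma^{-1/2}\cE(u).
\]
\end{lemma}

The second lemma converts this into regularity in time. That such regularity passes from $L^2$ to $L^p$ by interpolation is known \cite{Blu}; we need explicit constants.

\begin{lemma}\label{lem:smooth}
For $2\le p<\infty$ and $t\ge0$, we have $\|(I-P)M^t\|_{p\to p}\le10\,p\,\gamma^{-1/2}/(t+1)$.
\end{lemma}

The third lemma expresses convergence in a time averaged sense.

\begin{lemma}\label{lem:res}
Let $2\le p<\infty$ and $\delta>0$, and let $f\in L^p(\pi)$ be real with $\Pi f=0$. Then $w=(\delta+I-P)^{-1}f$ satisfies $\|w\|_p\le2\sqrt{p/(\gamma\delta)}\,\|f\|_p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\delta=10p\gamma^{-1/2}/(t+1)$ in Lemma~\ref{lem:res}. Since $M^tf=\delta M^tw+(I-P)M^tw$, Lemma~\ref{lem:smooth} gives, for all $t\ge0$,
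\begin{equation}\label{eq:main}
\|M^tf\|_p\le2\delta\|w\|_p\le4\sqrt{10}\,p\,\gamma^{-3/4}(t+1)^{-1/2}\|f\|_p .
\end{equation}
This proves (i).

For (ii), let $f=\mathbf 1_B-\tp(B)$ and $p=2+\log W$. The density of the initial law has $L^{p/(p-1)}$ norm at most $W^{1/p}\le e$. Now apply H\"older's inequality and (i).

For (iii), let $\Pi f=0$, and let $e_1=1,e_2,\dots,e_{2^n}$ be an orthonormal basis of the functions of $\theta$. By \eqref{eq:poinc} and \eqref{eq:lazy}, $\sum_s\|\Pi^\perp M^su\|^2\le4\|u\|^2/\gamma$ for every $u$, and likewise for $M^*$. We have $\ip{e_1}{M^sf}=0$ and $\ip{e_k}{M^sf}=\ip{\Pi^\perp M^{*s}e_k}f$. Hence
\[
\sum_s\|M^sf\|^2\le\sum_s\|\Pi^\perp M^sf\|^2+\|f\|^2\sum_{k=2}^{2^n}\sum_s\|\Pi^\perp M^{*s}e_k\|^2\le\frac{2^{n+2}}\gamma\|f\|^2 .
\]
The summands on the left are non-increasing. Together with \eqref{eq:main} for $p=2$, this gives
\begin{equation}\label{eq:L2}
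\|M^sf\|^2\le\frac{\min\{640\gamma^{-3/2},\,2^{n+2}\gamma^{-1}\}}{s+1}\,\|f\|^2\qquad(\Pi f=0,\ s\ge0).
\end{equation}
If $g$ is a function of the position, then $M^{*s}g=RM^sg$. So $|\ip g{M^tf}|\le\|M^sg\|\,\|M^{t-s}f\|$, and the choice $s=\lfloor t/2\rfloor$ proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
We have $\im\ip u{Pu}=\sum_i\sum_{x,y}\nu_i(x,y)\im(\bar u(x)u(y))$. Fix $i$ and all momenta other than $\theta_i$. This defines a subset $Y$ of $\cX$, consisting of two copies of $\Xi$, which the transitions counted by $\nu_i$ neither enter nor leave. The restriction of $\nu_i$ to $Y\times Y$ has equal marginals. Therefore
\[
\Sigma_Y=\sum_{x,y\in Y}\nu_i(x,y)\im(\bar u(x)u(y))
\]
does not change when we add a constant to $u$ or multiply $u$ by a constant of modulus one.

On $Y$ the function $\Pi u$ takes at most two values, so after such a change it is real. Write then $u=a+\ii b$ on $Y$, and note that $|b|\le|\Pi^\perp u|$. We have
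\[
a(x)b(y)-b(x)a(y)=-\big(b(x)+b(y)\big)\big(a(y)-a(x)\big)+a(y)b(y)-a(x)b(x),
\]
and the last two terms cancel in the sum. Hence
\[
|\Sigma_Y|\le\sum_{x,y\in Y}\nu_i(x,y)\big(|\Pi^\perp u(x)|+|\Pi^\perp u(y)|\big)\,|u(y)-u(x)| .
\]
The right hand side is the same for the original $u$. Sum over $Y$ and $i$ and apply the Cauchy--Schwarz inequality. Both marginals of $\sum_i\nu_i$ are $\pi$, so we obtain the first inequality. The second follows from \eqref{eq:poinc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\tau=\sqrt\gamma/5$. Since $\gamma\le2$, we have $\tan\tau\le\sqrt\gamma/4$. Consider
\[
M_z=\frac{I+e^zP}{1+e^z},\qquad|\im z|\le\tau ,
\]
which is a bounded analytic family of operators on every $L^p(\pi)$. For real $z$ it is a Markov kernel, and thus a contraction on $L^\infty$. For every $z$ in the strip,
\[
\|u+e^zPu\|^2\le|1+e^z|^2\|u\|^2-2\re\big(e^z\ip u{(I-P)u}\big),
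\]
and the last real part is non-negative by Lemma~\ref{lem:sector}. So $M_z$ is a contraction on $L^2$.

Stein's interpolation theorem \cite{Stein} states in particular that a bounded analytic family which is contractive on $L^\infty$ for $\im z=0$, and on $L^2$ for $\im z=y$, is contractive on $L^p$ for $\im z=2y/p$. Letting $y$ range over $[-\tau,\tau]$, we find $\|M_z\|_{p\to p}\le1$ for $|\im z|\le2\tau/p$. Now $M_0=M$, and the derivative of $M_z^{t+1}$ at $z=0$ is $\frac{t+1}4(P-I)M^t$. By Cauchy's estimate its norm is at most $p/(2\tau)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $v=w_+^{p/2}$ and $q=2-2/p$, so that $w_+^{p-1}=v^q$. Convexity of $s\mapsto s^{p/2}$ gives, as in \cite{DSC},
\[
w_+(x)^{p-1}\big(w(x)-w(y)\big)\ge w_+(x)^{p-1}\big(w_+(x)-w_+(y)\big)\ge\tfrac2p\,v(x)\big(v(x)-v(y)\big).
\]
Test $(\delta+I-P)w=f$ against $v^q$, and use \eqref{eq:poinc} and $\Pi f=0$. We get
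\[
\delta\|v\|^2+\frac\gamma p\|\Pi^\perp v\|^2\le\ip{v^q}f=\ip{v^q-(\Pi v)^q}f .
\]
We have $|v^q-(\Pi v)^q|\le2|\Pi^\perp v|\max(v,\Pi v)^{1-2/p}$ and $\|\max(v,\Pi v)\|\le\sqrt2\|v\|$. By H\"older's inequality, the right hand side is at most $2\sqrt2\,\|\Pi^\perp v\|\,\|v\|^{1-2/p}\|f\|_p$. Maximizing over the value of $\|\Pi^\perp v\|$ yields
\[
\delta\|v\|^2\le\frac{2p}\gamma\|v\|^{2-4/p}\|f\|_p^2,\qquad\text{that is,}\qquad\|w_+\|_p^2\le\frac{2p}{\gamma\delta}\|f\|_p^2 .
\]
The same bound holds for $w_-$, and $\|w\|_p\le2^{1/p}\max(\|w_+\|_p,\|w_-\|_p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
The upper bounds are Theorem~\ref{thm:rate}(iii). For the lower bounds it is convenient to specify the equilibrium fluxes directly.

A \emph{network} is a finite set $\Xi_0$ with weights $w_i(\xi,\xi')\ge0$, for $\xi\ne\xi'$ and $1\le i\le n$. We require that no $w_i$ vanishes identically, that the edges of positive weight connect $\Xi_0$, and the following balance condition. For every $i$ and $\xi$, the out-weight $w_i^+(\xi)=\sum_{\xi'}w_i(\xi,\xi')$ and the in-weight $w_i^-(\xi)=\sum_{\xi'}w_i(\xi',\xi)$ are equal, or one of them is zero. Put
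\[
w(\xi)=\sum_i\max(w_i^+(\xi),w_i^-(\xi)),\qquad\Lambda=\sum_\xi w(\xi),\qquad D(h)=\sum_i\sum_{\xi,\xi'}w_i(\xi,\xi')|h(\xi')-h(\xi)|^2 .
\]
With $\tp=w/\Lambda$, $\omega_i=\max(w_i^+,w_i^-)/w$ and $c_i=w_i/\Lambda$, formulas \eqref{eq:T} and \eqref{eq:P} define a kernel, which we write as $I+L$.

Call $w(\xi)$ times the probability of a transition out of $(\xi,\theta)$ its \emph{flux}. An edge of $w_i$ is crossed forwards if $\theta_i=1$ and backwards if $\theta_i=-1$, with flux equal to its weight. The momentum $\theta_i$ flips only at a sink of $w_i$, from $1$ to $-1$ with flux $w_i^-$, and at a source, from $-1$ to $1$ with flux $w_i^+$.

We need two lemmas, whose proofs come last. The first turns a network into an instance.

\begin{lemma}\label{lem:real}
Suppose that, for a vertex $o$, some $\kappa\ge1$ and all $h$,
\begin{equation}\label{eq:root}
\sum_\xi w(\xi)|h(\xi)-h(o)|^2\le\kappa D(h).
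\end{equation}
Then there is an instance on $\Xi_0\times\mathbb Z_{2n+1}$, with target $\tp\otimes\mathrm{uniform}$, with $n+1$ momenta and with $\gamma\ge1/(4\kappa)$, for which $M$ acts as $I+L/4$ on functions of $(\xi,\theta_1,\dots,\theta_n)$.
\end{lemma}

From now on we consider only such functions, and $M=I+L/4$. They form a subspace which is invariant under $M$, $R$ and $M^*$, and all estimates above apply to it. Write $\cD(g)=\EE_\theta D(g(\cdot,\theta))$. The Dirichlet form of the instance is at least $\cD/(4\Lambda)$, so \eqref{eq:lazy} gives
\begin{equation}\label{eq:energy}
\sum_{s\ge0}\cD(M^{*s}g)\le8\Lambda\|g\|^2 .
\end{equation}
The second lemma turns a correlation of the momenta into one of the position.

\begin{lemma}\label{lem:transfer}
Let $A$ be a real function of the momenta with $RA=-A$. Let $\phi,f,\psi$ be real functions on $\Xi_0$, with $\phi$ and $f$ centered, such that $L\phi=A\psi-f$. Put $\psi_0=\tp(\psi)$. Then, for $t\ge1$,
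\[
\big|\ip f{M^tf}+\psi_0^2\ip A{M^tA}\big|\le2|\psi_0|\,\|A\|\,e_t+e_t^2,
\]
where, with an absolute constant $C$,
\[
e_t=C\min\{\gamma^{-3/4},2^{n/2}\gamma^{-1/2}\}\,t^{-1/2}\big(\|A\|\,\|\psi\|+\gamma^{-1/2}t^{-1}\|\phi\|\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $\eta\in(0,1)$ be an absolute constant, to be fixed in Step 4. Let $\ell\ge2/\eta$ and $m\ge1$ be integers, and put $N=\lfloor\eta\ell\rfloor$ and $b=\eta^2N$. The letters $C,c$ denote positive constants independent of $\eta,\ell,m$. The constants in $O(\cdot)$ may depend on $\eta$ and $\ell$, but on nothing else.

\smallskip\noindent\emph{Step 1: the network.}
The momenta are $\theta_\circ$ and $\alpha_{j,l},\beta_{j,l}$, for $1\le j\le N$ and $1\le l\le m$. Let $\sigma_{j,k,l}$ be $\alpha_{j,l}$, $\beta_{j,l}$, $-\alpha_{j,l}$, $-\beta_{j,l}$ for $k\equiv0,1,2,3\pmod4$, respectively. We say that $\sigma=\pm\theta_i$ \emph{drives} the edge $\xi\to\xi'$ with a certain weight if this weight is added to $w_i(\xi,\xi')$ in the case $\sigma=\theta_i$, and to $w_i(\xi',\xi)$ in the case $\sigma=-\theta_i$. The edge is thus crossed forwards when $\sigma=1$ and backwards when $\sigma=-1$.

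There is a hub $o$, and for each $j$ there are nodes $v_{j,0}=o,\ v_{j,1},\ v_{j,2},\ v_{j,3},\ v_{j,4}=o$. We add the following paths, for $k=0,1,2,3$. All their other vertices are new.
\begin{itemize}
\item The \emph{corridor} $(j,k,l)$ is a path $x_0,\dots,x_{2\ell}$ from $v_{j,k}$ to $v_{j,k+1}$. Each edge is driven forwards by $\theta_\circ$, and towards the midpoint $x_\ell$ by $\sigma_{j,k,l}$, in both cases with weight $j/m$.
\item The \emph{bypass} $(j,k)$ is a path $y_0,\dots,y_\ell$ from $v_{j,k}$ to $v_{j,k+1}$. Each edge is driven forwards by each of $\sigma_{j,k+1,1},\dots,\sigma_{j,k+1,m}$, with weight $j/m$.
\item The \emph{probe} is a single path $z_{-\ell},\dots,z_\ell$ with $z_0=o$. Each edge is driven forwards by each $\alpha_{j,l}$, with weight $b/(Nm)$.
\end{itemize}
The corridors and bypasses with first index $j$ form \emph{loop} $j$.

The weights of $\theta_\circ$ are a sum of cycles. Those of $\alpha_{j,l}$ consist of the probe and of two paths from the midpoint of corridor $(j,2,l)$ to the midpoint of corridor $(j,0,l)$, one through $v_{j,2},v_{j,1}$ and one through $v_{j,3},o$. Similarly, those of $\beta_{j,l}$ consist of two paths from the midpoint of corridor $(j,3,l)$ to that of corridor $(j,1,l)$. So the balance condition holds.

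The momentum $\theta_\circ$ never flips. At the midpoint of corridor $(j,k,l)$, $\sigma_{j,k,l}$ flips from $1$ to $-1$. Each $\alpha_{j,l}$ also flips from $1$ to $-1$ at $z_\ell$, and from $-1$ to $1$ at $z_{-\ell}$. There are no other flips. The total mass $\Lambda=\sum_j(20\ell+4)j+(2\ell+1)b$ does not depend on $m$.

\smallskip\noindent\emph{Step 2: the gap.}
Let $D_j$ be the part of $D$ carried by loop $j$. A node or bypass vertex $\xi$ of this loop is joined to $o$ by at most $4\ell$ bypass edges, each of total weight $j$. So $|h(\xi)-h(o)|^2\le4\ell D_j(h)/j$. Apart from $o$, these vertices have total mass at most $C\ell j$.

For a vertex $x_a$ of a corridor, $|h(x_a)-h(x_0)|^2$ is at most $2\ell m/j$ times the part of $D(h)$ carried by that corridor, and the interior of the corridor has mass at most $6\ell j/m$. On the probe, $|h(z_a)-h(o)|^2\le\ell D(h)/b$, and $w(z_a)=b$ for $a\ne0$. Summing, we obtain \eqref{eq:root} with $\kappa=C\ell^2$. Hence $\gamma\ge c\ell^{-2}$, uniformly in $m$. The same estimates show that
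\begin{equation}\label{eq:point}
|h(\xi)-\tp(h)|=O(1)\,D(h)^{1/2}\qquad\text{for $\xi$ on a bypass or on the probe.}
\end{equation}

\smallskip\noindent\emph{Step 3: approximate eigenfunctions.}
In this step and the next we condition $\pi$ on the invariant set $\{\theta_\circ=1\}$; inequality \eqref{eq:energy} remains valid. Let
\[
S_{j,k}=\sum_l\sigma_{j,k,l},\qquad Z_j=S_{j,0}+\ii S_{j,1},\qquad h_k=2\sum_{0\le k'<k}\ii^{k'},
\]
and note that $h_0=h_4=0$. Define $u_j=Z_j+\chi_j$, where $\chi_j=0$ outside loop $j$, $\chi_j(y_a)=h_k+2\ii^ka/\ell$ on bypass $(j,k)$, and on corridor $(j,k,l)$
\[
\chi_j(x_a,\theta)=h_k+\frac{2\ii^k}\ell\cdot\begin{cases}\max(a-\ell,0)&\text{if }\sigma_{j,k,l}=1,\\ \min(a,\ell)&\text{if }\sigma_{j,k,l}=-1.\end{cases}
\]
These definitions agree at the nodes, and $|\chi_j|\le4$.

For a test function $g$, the quantity $\Lambda\ip g{Lu_j}$ is $\EE_\theta$ of a sum over transitions. Each transition contributes its flux, times the value of $\bar g$ at its origin, times the increment of $u_j$. We list the contributions, writing $\nabla\bar g$ for the forward difference along an edge.

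\begin{itemize}
\item \emph{Corridors.} The flip at the midpoint of corridor $(j,k,l)$ changes $Z_j$ by $-2\ii^k$ and $\chi_j$ by $2\ii^k$, so it contributes nothing. Along the corridor, $u_j$ varies only on the first half if $\sigma_{j,k,l}=-1$, and only on the second half if $\sigma_{j,k,l}=1$. In both cases the two momenta push in opposite directions there. Each of these $\ell$ edges contributes
\begin{equation}\label{eq:cor}
-\frac jm\,\nabla\bar g\;\frac{2\ii^k}\ell .
\end{equation}
\item \emph{Bypasses.} On bypass $(j,k)$ the forward and backward fluxes are $\frac j2(1\pm S_{j,k+1}/m)$. The edge from $y_a$ to $y_{a+1}$ contributes
\begin{equation}\label{eq:byp}
-\frac j2\,\nabla\bar g\;\frac{2\ii^k}\ell+\frac{jS_{j,k+1}}m\cdot\frac{\bar g(y_a)+\bar g(y_{a+1})}2\cdot\frac{2\ii^k}\ell .
\end{equation}
\item \emph{Probe.} The flips at its two ends contribute
\begin{equation}\label{eq:pro}
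-\eta^2\big(\bar g(z_\ell)-\bar g(z_{-\ell})\big)-\frac{\eta^2S_{j,0}}m\big(\bar g(z_\ell)+\bar g(z_{-\ell})\big).
\end{equation}
\end{itemize}
No other transition changes $u_j$.

Now multiply by numbers $\zeta_j$ of modulus one and sum over $j$. By the Cauchy--Schwarz inequality, the terms \eqref{eq:cor} and the first terms of \eqref{eq:byp} add up to at most
\[
C\Big(\sum_j\frac j\ell\Big)^{1/2}\cD(g)^{1/2}\le C\sqrt{\eta N}\,\cD(g)^{1/2}.
\]
Since $N\ge\eta\ell/2$, the first terms of \eqref{eq:pro} add up to at most
\[
\eta^2\Big|\sum_j\zeta_j\Big|\sqrt{2\ell/b}\;\cD(g)^{1/2}\le2\sqrt\eta\,\Big|\sum_j\zeta_j\Big|\,\cD(g)^{1/2}.
\]
In the remaining terms we replace the values of $g$ by $\Pi g$. By \eqref{eq:point} and $\|S_{j,k}\|=\sqrt m$, the error is $O(m^{-1/2})\cD(g)^{1/2}$. Since $\sum_{k=0}^3\ii^kS_{j,k+1}=-2\ii Z_j$, the second terms of \eqref{eq:byp} then give $-\frac{4\ii}m\sum_jj\zeta_j\ip g{Z_j}$. The second terms of \eqref{eq:pro} give $-\frac{2\eta^2}m\sum_j\zeta_j\ip g{S_{j,0}}$, and $\|\sum_j\zeta_jS_{j,0}\|=\sqrt{Nm}$. With $\vartheta=1/(m\Lambda)$, we conclude that
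\begin{multline}\label{eq:quasi}
\Big|\Big\langle g,\sum_j\zeta_j\big(\tfrac14Lu_j+\ii j\vartheta Z_j\big)\Big\rangle\Big|\\
\le\frac1\Lambda\Big(C\sqrt\eta\Big(\sqrt N+\Big|\sum_j\zeta_j\Big|\Big)+O(m^{-1/2})\Big)\cD(g)^{1/2}+\frac{\eta^2}{\Lambda}\sqrt{\frac Nm}\,\|g\| .
\end{multline}

\smallskip\noindent\emph{Step 4: the echo.}
Given a large $t$, choose $m=\lfloor t/(2\pi\Lambda)\rfloor$, where $2\pi$ is the number $6.28\ldots$\,. Then $\vartheta t=2\pi+O(1/m)$ and $m\Lambda\le t\le7m\Lambda$. Let
\[
\zeta_j(s)=e^{-\ii j\vartheta s},\qquad U_s=\sum_j\zeta_j(s)u_j,\qquad Z=\sum_jZ_j .
\]
We have $\|U_0-Z\|+\|U_t-Z\|=O(1)$. Summing geometric series gives $\sum_{s<t}|\sum_j\zeta_j(s)|^2=Nt+O(1)$. Moreover $(1-e^{-\ii j\vartheta})u_j-\ii j\vartheta Z_j$ has norm $O(1/m)$, so that
\[
\Big\|MU_s-U_{s+1}-\sum_j\zeta_j(s)\big(\tfrac14Lu_j+\ii j\vartheta Z_j\big)\Big\|=O(1/m).
\]
For $\|g\|=1$ write
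\[
\ip g{M^tU_0-U_t}=\sum_{s<t}\ip{M^{*(t-1-s)}g}{MU_s-U_{s+1}} .
\]
Apply \eqref{eq:quasi} to each term, and then the Cauchy--Schwarz inequality in $s$ together with \eqref{eq:energy}. This gives
\[
\|M^tZ-Z\|\le\frac{\big(C\eta Nt+O(1)\big)^{1/2}}{\Lambda^{1/2}}+7\eta^2\sqrt{Nm}+O(1)\le C\sqrt{\eta Nm}+O(1).
\]
We now fix $\eta$ so that $C\sqrt\eta\le\frac14$ in the last bound. Let $A=\re Z=\sum_{j,l}\alpha_{j,l}$, so that $\|A\|^2=Nm$. As $M$ is real, $\|M^tA-A\|\le\|M^tZ-Z\|$. Hence, for large $t$,
\begin{equation}\label{eq:echo}
\ip A{M^tA}\ge Nm/2 .
\end{equation}
The map $R$ exchanges $\{\theta_\circ=1\}$ with $\{\theta_\circ=-1\}$, and we have $RA=-A$ and $RMR=M^*$. So the inner product has the same value on $\{\theta_\circ=-1\}$, and \eqref{eq:echo} holds without the conditioning.

\smallskip\noindent\emph{Step 5: the observable.}
Put $\phi_a=\frac32(a/\ell)-\frac12(a/\ell)^3$ for $|a|\le\ell$, and $\phi_{\pm(\ell+1)}=\phi_{\pm\ell}=\pm1$. Let $\phi(z_a)=\phi_a$, and $\phi=0$ off the probe. On the probe the forward and backward fluxes are $\frac b2(1\pm A/(Nm))$. Thus $L\phi=A\psi-f$, where $f$ and $\psi$ vanish off the probe and
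\[
f(z_a)=\frac{b\,(2\phi_a-\phi_{a+1}-\phi_{a-1})}{2w(z_a)},\qquad\psi(z_a)=\frac{b\,(\phi_{a+1}-\phi_{a-1})}{2Nm\,w(z_a)} .
\]
Both $\phi$ and $f$ are odd in $a$, and hence centered. We have $|f|\le C\ell^{-2}$, also at the two ends, and $f(o)=0$. Therefore
\[
\|f\|^2\le\frac{C\eta^2N}{\ell^3\Lambda},\qquad\psi_0=\frac{2\eta^2}{m\Lambda},\qquad\|\psi\|=O(1/m).
\]
In Lemma~\ref{lem:transfer} we use the first term of the minimum, which does not depend on the number of momenta, and find $e_t=O(1/m)$. By \eqref{eq:echo}, for large $t$,
\[
|\ip f{M^tf}|\ge\frac{2\eta^4N}{m\Lambda^2}-O(m^{-3/2})\ge\frac{\eta^4N}{m\Lambda^2},\qquad\text{so}\qquad\varrho(t)\ge\frac{c\,\eta^2\ell^3}{m\Lambda}\ge\frac{c\,\eta^2\ell^3}t .
\]
Given a small prescribed gap $\gamma$, take the largest $\ell$ for which the lower bound $c\ell^{-2}$ of Step 2 is at least $\gamma$. Then $\ell^3$ has order $\gamma^{-3/2}$, which proves (i).
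\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $a,\eta\in(0,1]$, let $t\ge1/(\eta a)$, and put $\epsilon=1/(\eta at)$. Take four vertices $o,o',z,z'$ and two momenta $\theta_\circ,\alpha$. The momentum $\theta_\circ$ has edges in both directions between $o$ and $o'$ with weight $1$, between $z$ and $z'$ with weight $\epsilon$, and between $o$ and $z$ with weight $a\epsilon$. The momentum $\alpha$ has the single edge $o\to z$, with weight $\eta a\epsilon=1/t$.

Then $1\le w(o)\le3$, $\epsilon\le w(z)\le3\epsilon$ and $2\le\Lambda\le8$, and \eqref{eq:root} holds with $\kappa=3/a$. Lemma~\ref{lem:real} gives an instance with three momenta and gap at least $a/12$.

Let $\phi$ be the centered indicator of $\{z,z'\}$. Then $L\phi=\alpha\psi-f$, where $f$ and $\psi$ vanish at $o'$ and $z'$, and
\[
w(z)f(z)=-w(o)f(o)=(1+\eta/2)\,a\epsilon,\qquad w(z)\psi(z)=w(o)\psi(o)=\eta a\epsilon/2 .
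\]
So $f$ is centered, $\|f\|^2\le Ca^2\epsilon$, $\|\psi\|^2\le C\eta^2a^2\epsilon$ and $\psi_0=1/(\Lambda t)$. In equilibrium a step of $M$ flips $\alpha$ with probability $1/(4\Lambda t)$, whence $\ip\alpha{M^t\alpha}\ge3/4$.

The second term of the minimum in Lemma~\ref{lem:transfer} gives $e_t\le C\sqrt\eta/t+Ca^{-1}t^{-3/2}$. Fix $\eta$, independently of $a$, so small that $e_t\le\psi_0/10$ for all large $t$. Then $|\ip f{M^tf}|\ge\psi_0^2/2$, and so $\varrho(t)\ge c\eta/(at)$. Take $a=12\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $q=2n+1$, and define a network on $\Xi_0\times\mathbb Z_q$ by
\[
w_i'\big((\xi,\lambda),(\xi',\lambda+i)\big)=w_i(\xi,\xi')\quad(i\le n),\qquad w'_{n+1}\big((\xi,\lambda),(\xi,\lambda+d)\big)=\frac{w(\xi)}n\quad(1\le d\le n).
\]
It has $w'=2w$ and $\Lambda'=2q\Lambda$. The differences $\pm1,\dots,\pm n$ are distinct modulo $q$, so each unordered pair of vertices carries at most one oriented edge. Take the supports of the $w_i'$ as flows and $w'/\Lambda'$ as target.

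For an edge of flow $i$ incident to a vertex $v$, let the probability of proposing it from $v$ be its weight divided by $k_i(v)w'(v)$. Here $k_i(v)\in\{1,2\}$ is the number of non-zero terms among $w_i'^{+}(v)$ and $w_i'^{-}(v)$. By the balance condition, $\omega_i=\max(w_i'^+,w_i'^-)/w'$, and both terms in \eqref{eq:c} equal $w_i'/\Lambda'$. So the MSMH kernel is the kernel of the new network. Flow $n+1$ is chosen with probability $\frac12$ and changes only $\lambda$. Thus on functions of $(\xi,\theta_1,\dots,\theta_n)$ we have $P=I+L/2$ and $M=I+L/4$.

Since $k_i\le2$, we have $\widetilde\cE(h)\ge D'(h)/(2\Lambda')$. Let $\hat h(\xi)$ be the average of $h(\xi,\cdot)$. By Jensen's inequality, the first $n$ flows contribute at least $qD(\hat h)$ to $D'(h)$. The last flow contributes $\frac qn\sum_{\xi,\lambda}w(\xi)|h(\xi,\lambda)-\hat h(\xi)|^2$. With \eqref{eq:root} we get
\[
\Var h\le\frac1{q\Lambda}\Big(\sum_{\xi,\lambda}w(\xi)|h(\xi,\lambda)-\hat h(\xi)|^2+q\kappa D(\hat h)\Big)\le\frac{\kappa D'(h)}{q\Lambda}\le4\kappa\,\widetilde\cE(h).\qedhere
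\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have $f=\psi_0A+A(\psi-\psi_0)-L\phi$. The middle term is annihilated by $\Pi$ and has norm at most $\|A\|\,\|\psi\|$, so \eqref{eq:L2} applies to it.

Let $s$ be $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$, and let $s'=\lfloor s/2\rfloor$. Write $M^sL\phi=(LM^{s-s'})M^{s'}\phi$, where $L=2(P-I)$. Bound the first factor by Lemma~\ref{lem:smooth} and the second by \eqref{eq:L2}. Altogether $\|M^sf-\psi_0M^sA\|\le e_t$.

Since $M^*=RMR$, $Rf=f$ and $RA=-A$, we have
\[
\ip f{M^tf}=\ip{RM^sf}{M^{t-s}f},\qquad\ip{RM^sA}{M^{t-s}A}=-\ip A{M^tA}.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
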